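# Attracting and Non-attracting Local Minima in Overparameterized Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of rank $r$ is commonly decomposed by fitting a sum of $m\ge r$ rank-one terms in least squares. Do enough additional terms remove all suboptimal local minima, and if so, how many are needed? We answer this question for tensors of order $k\ge3$ in dimension $n\ge r$, up to factors that depend only on $k$. There are two thresholds. Suboptimal local minima disappear at $m=\Theta(rn^{k-2})$, and below this order they occur for every orthogonal tensor of rank $r\geq 2$. Local minima that no non-increasing path can leave disappear already at $m=\Theta(r^{k-1})$, and below this order they occur for an open set of targets of rank $r$. The proofs carry the analysis of split neurons in deep networks over to tensors. They also exclude suboptimal local minima in overparameterized tensor completion, for every pattern of observed entries and every differentiable convex loss.

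## I. Introduction

Many non-convex fitting problems become easier when the model is made larger than necessary. The canonical polyadic (CP) decomposition is a basic test case for this effect. One is given a tensor that is a sum of $r$ rank-one terms, and one minimizes the squared distance to a sum of $m$ such terms by gradient descent or alternating least squares (ALS). For matrices, this loss has no suboptimal local minima. For tensors of higher order it can have them, and one hopes to remove them by increasing $m$.

Recent results show that particular algorithms succeed from a random start when $m$ is polynomial in $r$ [2, 17]. They do not say whether the loss itself becomes free of suboptimal local minima. In the symmetric version of the problem it never does: Wang et al. [17] construct such minima for arbitrarily large $m$. For the standard model, which has separate factors in each mode, we know of no earlier bound on $m$ that excludes them.

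Our approach comes from neural networks. Fukumizu and Amari [7] obtained local minima of a shallow network by splitting a neuron into two copies. Petzka and Sminchisescu [14] found an additional obstruction when the outgoing weight of the neuron is a vector, as it is in a deep network. The split point can then be a local minimum only if a matrix $D$ of mixed derivatives vanishes, which couples incoming and outgoing weights. They also showed that the minima obtained by splitting are *non-attracting*: a path of constant loss leads from them to a point where descent is possible.

In a rank-one term, every factor can play the role of the outgoing weight. The obstruction can therefore be applied in one mode after another. Each application removes one contraction from the residual, and after $k-1$ applications the residual itself must vanish. A term of a suboptimal local minimum can thus be redundant in at most $k-2$ modes. Conversely, we show that splitting a term in exactly $k-2$ modes can preserve a local minimum. These two facts determine the order $rn^{k-2}$ at which suboptimal local minima disappear. In particular, no amount of overparameterization that depends only on the rank suffices, even for orthogonal tensors of rank two.

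The minima obtained in this way are non-attracting. We therefore also determine when attracting local minima disappear, which happens at the dimension-free order $r^{k-1}$. The lower bound needs a different construction, namely a tensor of rank $O(q)$ with a locally unique decomposition into $q^{k-1}$ terms.

In summary, the worst-case loss surface for third-order tensors passes through three regimes. Up to order $r^2$ terms, it has basins that confine every descent path. Between the orders $r^2$ and $rn$, it still has suboptimal local minima, but each is joined to a global minimum by a non-increasing path. Beyond order $rn$, every local minimum is global.

## II. Related Work

We discuss results on the loss surfaces of tensor models and refer to Kolda and Bader [12] for background. Computing a shortest decomposition is NP-hard [11].

Several authors obtain favorable loss surfaces for other objectives. Ge et al. [8] design an objective for orthogonal tensors whose local minima are all global. Ge and Ma [9] study the search for a single component of a random overcomplete tensor. Frandsen and Ge [6] prove that a regularized loss for the Tucker format has no suboptimal local minima. These results do not cover the least-squares CP loss.

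Negative results are known for related models. Besides the symmetric examples of [17], Chen, Li and Lu [5] construct suboptimal local minima for overparameterized tensor rings. They add an orthogonal rank-one term to a tensor that is represented exactly, and we use the same device.

For third-order CP decomposition, Arvanitakis, Srinivas and Vijayaraghavan [2] prove global convergence of an ALS scheme from a random start with $O(r^2)$ terms. They ask whether the quadratic dependence is an inherent barrier for such methods [3]. Theorem 8 shows that it is a barrier in the loss surface, which any descent method meets from an open set of starting points. We do not estimate the probability of that set, so we do not answer the high-probability form of their question.

Haeffele and Vidal [10] prove, for a class of factorizations that includes CP, that a local minimum with a vanishing term is global. They obtain non-increasing paths to a global minimum once the number of terms exceeds the number of tensor entries. Venturi, Bandeira and Bruna [16] construct similar paths for shallow networks. Theorem 7 is a simple adaptation of these arguments, included to match our lower bound. As emphasized in [14], the existence of such paths does not exclude suboptimal local minima.

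Finally, moving a local minimum along a flat direction to gain further optimality conditions is a known technique for deep linear networks [13]. Linear independence of tangent spaces is the usual criterion for a decomposition to be locally unique and stable [4].

## III. Main Results

We fix an **order** $k\ge3$ and a **dimension** $n$, and equip $(\mathbb R^n)^{\otimes k}$ with the Frobenius inner product. The **parameters** $\theta$ consist of **factors** $a_i^j\in\mathbb R^n$, with one factor for each **term** $1\le i\le m$ and **mode** $1\le j\le k$. For a **target** $T$, the model and its **loss** are
$$F(\theta)=\sum_{i=1}^m a_i^1\otimes\cdots\otimes a_i^k,\qquad \mathcal L_T(\theta)=\|F(\theta)-T\|^2 .$$

The **rank** of $T$ is the least number of terms that represent it. We say that $T$ has **multilinear rank at most $r$** if $T\in U_1\otimes\cdots\otimes U_k$ for subspaces $U_j\subseteq\mathbb R^n$ of dimension $r$. This holds whenever $T$ has rank at most $r\le n$. An **orthogonal tensor** of rank $r$ has the form $\sum_{s=1}^r\lambda_s u_s^1\otimes\cdots\otimes u_s^k$, where $\lambda_s>0$ and $u_1^j,\dots,u_r^j$ are orthonormal for each $j$.

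### A. The Threshold for Local Minima

A point $\theta$ is a **local minimum** if no point in some neighborhood of $\theta$ has smaller loss. It is **suboptimal** if its loss exceeds the infimum of the loss. A continuous path of parameters is **non-increasing** if the loss is a non-increasing function along it. We use pointwise versions of the notions in [14, 15].

**Definition 1.** Let $\theta$ be a local minimum.

- It is **non-attracting** if some non-increasing path leads from $\theta$ to a point of smaller loss.
- It is **attracting** if it has a neighborhood from which no non-increasing path reaches a loss below that of $\theta$.

Our first result states that enough terms remove both kinds. It needs no genericity assumption and no regularization.

**Theorem 2.** *Let $T$ have multilinear rank at most $r\le n$. If*
$$m>\frac k2\,r\,\bigl(n^{k-2}+n^{k-3}r+\cdots+r^{k-2}\bigr),$$
*then every local minimum of $\mathcal L_T$ has loss zero.*

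For $k=3$ the condition reads $m>\frac32r(n+r)$. The dependence on $n$ is necessary, even for the simplest targets.

**Theorem 3.** *Let $T$ be any orthogonal tensor of rank $2\le r\le n$, and let*
$$r-1\le m\le(r-1)(n-1)^{k-2}.$$
*Then $\mathcal L_T$ has a local minimum with loss $\max_s\lambda_s^2$. If $m\ge r$, this local minimum is suboptimal and non-attracting.*

**Corollary 4.** *For $2\le r\le n$, let $m_{\rm loc}$ be the least integer such that, for all $m\ge m_{\rm loc}$ and all targets of rank at most $r$, every local minimum has loss zero. Then*
$$(r-1)(n-1)^{k-2}<m_{\rm loc}\le\binom k2\,r\,n^{k-2}+1 .$$

A local minimum of a real-analytic function is a Lyapunov stable equilibrium of its gradient flow [1]. In the range of Theorem 3, gradient flow therefore fails to approach zero loss from a nonempty open set of starting points.

For the class of targets in Theorem 2, even the leading constant $k/2$ is optimal as $r\to\infty$ and $r/n\to0$.

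**Theorem 5.** *Let $4\le r\le n$ and $m=k\,(\lfloor r/2\rfloor-1)\,(n-r+1)^{k-2}$. There is a target of multilinear rank at most $r$ whose loss has a suboptimal local minimum.*

The argument for Theorem 2 also applies to other losses and to incomplete data. For a set $\Omega\subseteq\{1,\dots,n\}^k$ of observed positions, a **slice** is a set $\Omega_{j,s}=\{\omega\in\Omega:\omega_j=s\}$.

**Theorem 6.** *Suppose that every slice of $\Omega$ has at most $\Delta$ elements, and let $\ell:\mathbb R^\Omega\to\mathbb R$ be convex and differentiable. If $m>k\Delta/2$, then every local minimum of $\theta\mapsto\ell(F(\theta)|_\Omega)$ is global.*

By counting parameters, fitting arbitrary values on $\Omega$ requires $m\ge|\Omega|/(kn)$. If the slices have comparable sizes, Theorem 6 is within a factor $O(k^2)$ of this requirement.

### B. The Threshold for Non-increasing Paths

Fewer terms suffice if we only ask that every suboptimal local minimum can be left without increasing the loss.

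**Theorem 7.** *Let $T$ have multilinear rank at most $r$, and let $m\ge r^{k-1}$. From every $\theta$ there is a piecewise linear non-increasing path to a point of loss zero.*

For targets of rank $r$, one might expect a number of terms close to $r$ to be enough. The next result shows that the exponent $k-1$ cannot be lowered.

**Theorem 8.** *Let $r\le n$, $\epsilon>0$ and*
$$1\le m\le\Bigl(\frac{r}{k\,2^{k+1}}\Bigr)^{k-1}.$$
*There is a tensor $T_0$ of rank at most $r$ such that, for every $T$ sufficiently close to $T_0$, the loss $\mathcal L_T$ has an attracting suboptimal local minimum with loss at least $(1-\epsilon)\|T\|^2$.*

Perturbing the factors of $T_0$ shows that these targets include tensors of rank $r$ with linearly independent factors in every mode.

**Corollary 9.** *For $r\le n$, let $m_{\rm path}$ be the least positive integer such that, for all $m\ge m_{\rm path}$ and all targets of rank at most $r$, every point has a non-increasing path to loss zero. Then*
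$$\Bigl(\frac{r}{k\,2^{k+1}}\Bigr)^{k-1}<m_{\rm path}\le r^{k-1}.$$

The minima of Theorem 8 confine gradient flow. They also confine ALS with one mode updated at a time, because a convex function is non-increasing along a segment that ends at one of its minimizers.

## IV. Notation

We write $e_1,\dots,e_n$ for the standard basis and count modes modulo $k$. The **cofactor** of term $i$ in mode $j$ is
$$b_i^j=\bigotimes_{l\ne j}a_i^l .$$
When we single out two modes of a term, we write it as $x\otimes y\otimes w$. Here $x$ and $y$ are the factors in those modes, $w$ is the product of the other $k-2$ factors, and all factors keep their original positions.

The nonzero rank-one tensors form a smooth manifold $\mathcal S$. Its **tangent space** at $a^1\otimes\cdots\otimes a^k$ consists of the tensors $\sum_j a^1\otimes\cdots\otimes\delta^j\otimes\cdots\otimes a^k$ with $\delta^j\in\mathbb R^n$.

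## V. Construction of Local Minima

All our constructions start from a unit vector $e$ and parameters $\theta$ whose factors are all orthogonal to $e$. With $T'=F(\theta)$ and $\lambda>0$, we take the target $T=T'+\lambda e^{\otimes k}$. For all parameters $\theta'$ we then have
$$\mathcal L_T(\theta')=\lambda^2+\|F(\theta')-T'\|^2-2\lambda\,\langle F(\theta'),e^{\otimes k}\rangle. \tag{1}$$
The point $\theta$ has loss $\lambda^2$. It is suboptimal whenever $\lambda>\|T'\|$, since the single term $\lambda e^{\otimes k}$ has loss $\|T'\|^2$. To obtain a local minimum, we must show that near $\theta$ the second summand of (1) dominates the third.

### A. Local Minima Obtained by Splitting

The embedding in [7, 14] divides an outgoing weight into parallel pieces. We divide it into linearly independent pieces.

**Lemma 10.** *Let $E$ have dimension $d$, let $p\geq 1$, and let $1\le\mu\le d^p$. Every nonzero rank-one tensor in $E^{\otimes p}$ is a sum of $\mu$ linearly independent rank-one tensors in $E^{\otimes p}$. If $\mu\ge2$, they can be chosen so that two of them have the same factors in all modes but one.*

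The following criterion shows that it is enough to control two modes of each term.

**Proposition 11.** *In the setting of (1), single out two modes of each term and write the term as $x_i\otimes y_i\otimes w_i$. The two modes may depend on $i$. Choose subspaces $X_i\ni x_i$ and $Y_i\ni y_i$ of $e^\perp$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of*
$$\mathcal W=\sum_i X_i\otimes Y_i\otimes(\mathbb R^n)^{\otimes(k-2)} .$$
*Suppose that the linear map*
$$\Lambda(\xi,\eta)=\Pi\sum_i\bigl(\xi_i\otimes y_i\otimes w_i+x_i\otimes\eta_i\otimes w_i\bigr),\qquad \xi_i\in X_i^\perp,\ \eta_i\in Y_i^\perp,$$
*is injective. Then $\theta$ is a local minimum of $\mathcal L_T$.*

Both statements are proved in Appendix A.

### B. Orthogonal Tensors

The smallest example is the target $e_1^{\otimes3}+e_2^{\otimes3}$ in dimension three, with the two terms
$$(\tfrac12e_1+e_3)\otimes e_1\otimes e_1,\qquad(\tfrac12e_1-e_3)\otimes e_1\otimes e_1 .$$
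Their $e_3$-parts cancel, but they make the first factors independent. Turning the other two factors toward $e_2$ then has a cost of second order and a gain of only third order. Each unused dimension makes room for more such terms.

*Proof (Theorem 3).* After an orthogonal change of coordinates in each mode, $T=\sum_s\lambda_se_s^{\otimes k}$ with $\lambda_r$ the largest weight. Put $e=e_r$. Write $m=m_1+\cdots+m_{r-1}$ with $1\le m_s\le(n-1)^{k-2}$.

By Lemma 10 with $E=e^\perp$, each $\lambda_se_s^{\otimes(k-2)}$ with $s<r$ is a sum of $m_s$ linearly independent rank-one tensors $w_{s,i}$. Let $\theta$ have the terms $e_s\otimes e_s\otimes w_{s,i}$. Then $T=F(\theta)+\lambda_re^{\otimes k}$.

We apply Proposition 11 to the first two modes, with all $X_i$ and $Y_i$ equal to $e^\perp$. The vectors $\xi_i,\eta_i$ are multiples of $e$. Hence $\Lambda$ sends a basis of its domain to the tensors
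$$e\otimes e_s\otimes w_{s,i}\qquad\text{and}\qquad e_s\otimes e\otimes w_{s,i},$$
which are already orthogonal to $\mathcal W$. They are linearly independent, so $\theta$ is a local minimum with loss $\lambda_r^2$.

If $m\ge r$, then some $m_s\ge2$, and two terms differ in only one factor. Move these two factors linearly from $(a,a')$ to $(a+a',0)$. This does not change $F$, and it makes one term zero. Next move the other factors of that term to $e$, again without changing $F$. Finally, move its zero factor linearly to $\lambda_re$. The last segment decreases the loss to zero. ∎

### C. Splitting in Several Directions

To reach the constant $k/2$, we let different terms be split in different modes.

*Proof (Theorem 5).* Let $p=\lfloor r/2\rfloor-1$. Choose distinct standard basis vectors $f_1,\dots,f_p,f_1',\dots,f_p',z,e$. Let $X$ be the span of the $f_s$, let $Y$ be the span of the $f'_s$, and let $E=(X+Y+\mathbb Re)^\perp$. Then $z\in E$ and $\dim E=n-2p-1\ge n-r+1$.

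By Lemma 10, $z^{\otimes(k-2)}$ is a sum of $(n-r+1)^{k-2}$ linearly independent rank-one tensors $w_i\in E^{\otimes(k-2)}$. For each mode $j$, each $s\le p$ and each $i$, take the term with $f_s$ in mode $j$, with $f_s'$ in mode $j+1$, and with $w_i$ in the other modes. This gives $m$ terms. Their sum $T'$ involves only the vectors $f_s,f'_s,z$. Therefore $T=T'+\lambda e^{\otimes k}$ has multilinear rank at most $2p+2\le r$. We take $\lambda>\|T'\|$.

We apply Proposition 11 with the modes $j,j+1$ and the subspaces $X,Y$. Call a tensor product of standard basis vectors a *word*, and call its factors *letters*. The space $\mathcal W$ is spanned by the words with a letter from $X$ in some mode and a letter from $Y$ in the next mode. The terms with given $(j,s)$ make two contributions to $\Lambda$.

- The sum $\sum_i\xi_i\otimes f_s'\otimes w_i$, with $\xi_i\perp X$, is a combination of words that have no letter from $X$. In each of them, the modes with a letter from $Y$ are $\{j+1\}$ or $\{j,j+1\}$, and the letter in mode $j+1$ is $f_s'$.
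- The sum $\sum_if_s\otimes\eta_i\otimes w_i$, with $\eta_i\perp Y$, is a combination of words that have no letter from $Y$. In each of them, the modes with a letter from $X$ are $\{j\}$ or $\{j,j+1\}$, and the letter in mode $j$ is $f_s$.

All these words are orthogonal to $\mathcal W$. Since $k\ge3$, each such word determines $j$, $s$ and which of the two sums it belongs to. The $2kp$ sums are therefore mutually orthogonal. If $\Lambda(\xi,\eta)=0$, then each sum vanishes, and the independence of the $w_i$ gives $\xi=0$ and $\eta=0$. Thus $\theta$ is a local minimum, and it is suboptimal by the choice of $\lambda$. ∎

### D. Attracting Local Minima

Split terms can be merged again, so attracting minima require a different source. We use a long decomposition of a low-rank tensor that cannot be deformed.

**Lemma 12.** *Let $q\ge2$ be a power of two, let $n\geq 2q$, and let $1\le m\le q^{k-1}$. There are $m$ nonzero rank-one tensors, with all factors in one subspace of $\mathbb R^n$ of dimension $2q$, such that*

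*(i) their sum has rank at most $(k-1)2^kq$, and*

*(ii) their tangent spaces are linearly independent.*

The construction starts from the tensor that records the solutions of $g_1+\cdots+g_k=0$ in a group $(\mathbb Z/2)^{\log_2q}$. This tensor has $q^{k-1}$ nonzero entries, while the classical Fourier expansion writes it with only $q$ terms. We attach a two-dimensional label to each factor of its entrywise decomposition. The labels make that decomposition rigid and keep the rank of order $q$. The proof is in Appendix B.

*Proof (Theorem 8).* Let $q$ be the largest power of two with $k2^kq\le r$. The hypothesis gives $q\ge2$ and $m\le q^{k-1}$. Let $t^0=(t^0_1,\dots,t^0_m)$ be the tensors of Lemma 12, and let $T'$ be their sum. Since $2q<n$, some unit vector $e$ is orthogonal to all their factors. The tensor
$$T_0=T'+\lambda e^{\otimes k}$$
has rank at most $(k-1)2^kq+1\le r$. Choose $\lambda$ so large that $\lambda>\|T'\|$ and $\lambda^2>(1-\epsilon)\|T_0\|^2$.

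The loss depends only on the tuple $t=(t_1,\dots,t_m)$ of terms, so we regard it as a function of $t$. For $0<\rho<\frac12\min_i\|t_i^0\|$, the set
$$\mathcal K=\{t\in\mathcal S^m:\|t-t^0\|\le\rho\}$$
is compact. By Lemma 12(ii), the map $t\mapsto\sum_it_i$ is an immersion at $t^0$. For small $\rho$ there is therefore a constant $c>0$ with
$$\Bigl\|\sum_it_i-T'\Bigr\|\ge c\,\|t-t^0\|\qquad\text{on }\mathcal K .$$

Contracting $t_i^0$ with $e$ in any one mode gives zero. The corresponding contraction of $t_i$ thus has norm at most $\|t-t^0\|$. Since $t_i$ has rank one, the product of the norms of its $k$ contractions equals $|\langle t_i,e^{\otimes k}\rangle|\,\|t_i\|^{k-1}$. Hence $|\langle t_i,e^{\otimes k}\rangle|\le C\|t-t^0\|^k$ on $\mathcal K$ for a constant $C$. As $k\ge3$, we can shrink $\rho$ so that (1) gives
$$\mathcal L_{T_0}(t)\ge\lambda^2+\tfrac12c^2\|t-t^0\|^2\qquad\text{on }\mathcal K .$$

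As $T\to T_0$, the function $\mathcal L_T$ converges to $\mathcal L_{T_0}$ uniformly on $\mathcal K$. Let $\beta$ be the minimum of $\mathcal L_T$ over the points of $\mathcal K$ with $\|t-t^0\|=\rho$. For $T$ close to $T_0$ we have $\beta>\mathcal L_T(t^0)$. Let $t^*$ minimize $\mathcal L_T$ on $\mathcal K$, and let $\theta^*$ be parameters whose terms are $t^*$. Then
$$\mathcal N=\{\theta:\|t(\theta)-t^0\|<\rho,\ \mathcal L_T(\theta)<\beta\}$$
is an open neighborhood of $\theta^*$.

A non-increasing path that starts in $\mathcal N$ cannot reach $\|t-t^0\|=\rho$. Its terms stay in $\mathcal K$, so its loss stays at least $\mathcal L_T(\theta^*)$. Thus $\theta^*$ is an attracting local minimum. Its loss tends to $\lambda^2$ as $T\to T_0$. By the choice of $\lambda$, it is suboptimal and has loss at least $(1-\epsilon)\|T\|^2$ when $T$ is close enough to $T_0$. ∎

### E. A Discussion of Limitations

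Both thresholds are worst-case statements, and for targets of rank $r$ we determine them only up to factors depending on $k$. The construction for Theorem 3 uses exact orthogonality. We do not know whether the dependence on $n$ persists for generic targets of rank $r$. Theorem 8 is stable under perturbation, but we do not know whether it has an analogue for orthogonal targets.

Theorems 2 and 6 concern local minima and give no bound on running time. Degenerate saddle points, such as $\theta=0$, remain. Theorem 6 also makes no claim about the unobserved entries.

## VI. Proving That All Local Minima Are Global

We prove Theorems 2 and 6 together. Consider a loss $\ell(F(\theta)|_\Omega)$ with $\ell$ differentiable. The **residual** $R$ at $\theta$ is the gradient $\nabla\ell(F(\theta)|_\Omega)$, extended by zeros to a tensor.

For a slice $\Omega_{j,s}$, let $b_i^{j,s}\in\mathbb R^{\Omega_{j,s}}$ be the restricted cofactor with entries $\prod_{l\ne j}a_i^l(\omega_l)$. We call term $i$ **essential** for the slice if $b_i^{j,s}$ is not in the span of the vectors $b_{i'}^{j,s}$ with $i'\ne i$. Otherwise we call it **redundant**. A redundant term plays the role of a split neuron, since its factor can be changed at no cost by adjusting the other terms.

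The **first step** is to pass to local minima at which this classification is stable.

**Lemma 13.** *For every local minimum $\theta$ there is an open set $\mathcal O$ such that*
$$\mathcal Z=\{\theta'\in\mathcal O:F(\theta')|_\Omega=F(\theta)|_\Omega\}$$
*is nonempty, consists of local minima, and has the same essential terms for each slice at all of its points.*

*Proof.* Let $\mathcal B$ be an open ball around $\theta$ on which $\theta$ minimizes the loss. Every $\theta'\in\mathcal B$ with $F(\theta')|_\Omega=F(\theta)|_\Omega$ is a local minimum. Among these points, choose $\theta^*$ to maximize the bounded integer
$$\sum_{j,s}\ \sum_{I\subseteq\{1,\dots,m\}}\dim\operatorname{span}\{b_i^{j,s}:i\in I\}.$$
Rank is lower semicontinuous. On some open neighborhood $\mathcal O\subseteq\mathcal B$ of $\theta^*$, each summand is therefore at least its value at $\theta^*$. By maximality, each summand is constant on $\mathcal Z$. These dimensions determine which terms are essential. ∎

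All points of $\mathcal Z$ have the same residual $R$ as $\theta$. The **second step** applies the obstruction of [14] repeatedly.

**Lemma 14.** *If $R_\omega\ne0$ for some $\omega\in\Omega$, then on $\mathcal Z$ every term is essential for at least two of the $k$ slices $\Omega_{1,\omega_1},\dots,\Omega_{k,\omega_k}$.*

*Proof.* Otherwise there are a term $i$ and a mode $l$ such that $i$ is redundant for $\Omega_{j,\omega_j}$ for all $j\ne l$. For a set of modes $J\ni l$, define a function on $\mathcal Z$ by
$$D_J=\langle R,\,z^1\otimes\cdots\otimes z^k\rangle,\qquad z^j=\begin{cases}e_{\omega_j}&j\in J,\\ a_i^j&j\notin J.\end{cases}$$
We show by induction on $|J|$ that $D_J$ vanishes on all of $\mathcal Z$.

The function $D_{\{l\}}$ is the partial derivative of the loss with respect to $a_i^l(\omega_l)$. It vanishes at every local minimum in $\mathcal Z$.

Suppose that $D_J$ vanishes on $\mathcal Z$. Let $j\notin J$ and $\theta'\in\mathcal Z$. By redundancy, at $\theta'$ there are coefficients $c_{i'}$ with $c_i=1$ and $\sum_{i'}c_{i'}b_{i'}^{j,\omega_j}=0$. Define $\theta_\epsilon$ by replacing every $a_{i'}^j$ with $a_{i'}^j+\epsilon c_{i'}e_{\omega_j}$. This changes no observed entry of $F$, so $\theta_\epsilon\in\mathcal Z$ for small $\epsilon$. Therefore
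$$0=D_J(\theta_\epsilon)-D_J(\theta')=\epsilon\,D_{J\cup\{j\}}(\theta'),$$
which completes the induction. Taking $J$ to be the set of all modes gives $R_\omega=0$, a contradiction. ∎

For $|J|=2$, the numbers $D_J$ are the analogues of the entries of the matrix $D$ in [14], with one mode as incoming and one as outgoing weights.

*Proof (Theorem 6).* Suppose that a local minimum has $R_\omega\ne0$ for some $\omega$. The restricted cofactors of the terms that are essential for a slice are linearly independent, so there are at most $\Delta$ such terms. Summing over the $k$ slices through $\omega$ and using Lemma 14 gives $2m\le k\Delta$, contrary to the hypothesis. Hence $R=0$, and convexity of $\ell$ makes the local minimum global. ∎

The **third step** uses the low rank of the target. From now on all entries are observed and the loss is $\mathcal L_T$, where $T\in U_1\otimes\cdots\otimes U_k$ and $\dim U_j=r$. The restricted cofactor $b_i^{j,s}$ equals $b_i^j$ for every $s$, so we may speak of terms that are essential *in mode $j$*.

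**Lemma 15.** *If $R\ne0$, then on $\mathcal Z$ at most $r(n^{k-2}+n^{k-3}r+\cdots+r^{k-2})$ terms are essential in any given mode.*

*Proof.* Essential cofactors are linearly independent, so there are at most $n^{k-1}$ of them. This settles the case $r=n$. Assume $r<n$.

We first show that at every critical point,
$$\text{term $i$ is essential in mode $j$}\quad\Longrightarrow\quad a_i^j\in U_j. \tag{2}$$
Let $Q_j$ be the orthogonal projection onto $U_j^\perp$, acting on tensors in mode $j$. Vary every $a_i^j$ in the direction $Q_ja_i^j$. Since $Q_jT=0$, the derivative of the loss is
$$2\langle F-T,Q_jF\rangle=2\|Q_jF\|^2.$$
Thus $\sum_iQ_ja_i^j\otimes b_i^j=0$. If $i$ is essential, some linear functional equals one on $b_i^j$ and zero on all other cofactors. Applying it gives $Q_ja_i^j=0$, which proves (2).

Now fix a point of $\mathcal Z$ and a mode $l$, and let $I$ be the set of terms that are essential in mode $l$. By Lemma 14, each $i\in I$ is also essential in some mode $j(i)\ne l$. Consider the perturbations
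$$a_i^{j(i)}\ \longmapsto\ a_i^{j(i)}+\delta_i,\qquad\delta_i\in U_{j(i)}^\perp,\quad i\in I .$$
At most one factor of each term changes. The resulting change $\Psi(\delta)$ of $F$ is therefore exactly linear in $\delta$, although different terms may move in different modes.

The map $\Psi$ is injective. Indeed, if $\Psi(\delta)=0$, then the perturbation by $\epsilon\delta$ stays in $\mathcal Z$ for small $\epsilon$. Term $i$ remains essential in mode $j(i)$. By (2), both $a_i^{j(i)}$ and $a_i^{j(i)}+\epsilon\delta_i$ lie in $U_{j(i)}$, and so $\delta_i=0$.

By (2) again, the image of $\Psi$ lies in the tensor product with $U_l$ in mode $l$ and $\mathbb R^n$ in the other modes. It is also orthogonal to the subspace $U_1\otimes\cdots\otimes U_k$ of that product. Comparing dimensions gives
$$(n-r)\,|I|\le rn^{k-1}-r^k ,$$
and division by $n-r$ proves the lemma. ∎

*Proof (Theorem 2).* A local minimum of positive loss has $R=2(F-T)\ne0$. Count the pairs $(i,j)$ such that term $i$ is essential in mode $j$ on $\mathcal Z$. There are at least $2m$ by Lemma 14, and at most $kr(n^{k-2}+\cdots+r^{k-2})$ by Lemma 15. This contradicts the assumption on $m$. ∎

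## VII. Proving the Existence of Non-increasing Paths

We first remove the parts of the factors that lie outside the subspaces $U_j$. We then free redundant terms as in [10, 16].

*Proof (Theorem 7).* For $j=1,\dots,k$ in turn, move every $a_i^j$ along $a_i^j-\epsilon Q_ja_i^j$ for $0\le\epsilon\le1$. Along this segment the loss equals
$$\|F-Q_jF-T\|^2+(1-\epsilon)^2\|Q_jF\|^2,$$
where $F$ is the tensor at the start of the segment. This is non-increasing. Afterwards $a_i^j\in U_j$ for all $i$ and $j$.

Suppose that the cofactors $b_i^1$ do not span $U_2\otimes\cdots\otimes U_k$. Since $m\ge r^{k-1}$, they satisfy a relation $\sum_ic_ib_i^1=0$ with $c_{i_0}=1$ for some $i_0$. Move every $a_i^1$ linearly to $a_i^1-c_ia_{i_0}^1$. This leaves $F$ unchanged and makes the first factor of term $i_0$ zero.

The other factors of that term can now be moved freely. Since rank-one tensors span $U_2\otimes\cdots\otimes U_k$, we can move them within the $U_j$ so that $b_{i_0}^1$ ends outside the previous span. The dimension of the span increases by one.

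After finitely many repetitions the cofactors span $U_2\otimes\cdots\otimes U_k$. Then $T=\sum_i\tilde a_i\otimes b_i^1$ for suitable $\tilde a_i\in U_1$. Moving the $a_i^1$ linearly to the $\tilde a_i$ multiplies the loss by $(1-\epsilon)^2$ and ends at loss zero. ∎

## VIII. Conclusion

We have determined, up to factors depending on the order, how much overparameterization removes suboptimal local minima from least-squares CP decomposition. The answer is $\Theta(rn^{k-2})$ terms for all local minima and $\Theta(r^{k-1})$ terms for attracting ones. The gap is caused by split terms whose cancelling parts occupy directions that the target does not use. Unlike a neuron with a scalar outgoing weight, a rank-one term cannot be split indefinitely at a suboptimal local minimum, because redundancy in all but one of its modes forces the residual to vanish.

## Appendix

### A. Proofs for the Splitting Construction

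*Proof (Lemma 10).* We use induction on $p$. For $p=1$, extend the given vector $a$ to an independent family $a,a_2,\dots,a_\mu$, and put $a_1=a-a_2-\cdots-a_\mu$. The last claim is trivial in this case.

For $p>1$, write the tensor as $a\otimes w$. Write $\mu=\mu_1+\cdots+\mu_c$ with $c\le d$ and $1\le\mu_i\le d^{p-1}$. Split $a$ into independent vectors $a_1,\dots,a_c$. For each $i$, split $w$ into $\mu_i$ independent rank-one tensors $w_{i,l}$, leaving its factors unchanged if $\mu_i=1$. The $\mu$ tensors $a_i\otimes w_{i,l}$ are independent and sum to $a\otimes w$.

If some $\mu_i\ge2$, the last claim follows by induction. Otherwise $\mu=c$, and for $\mu\geq 2$ it holds for $a_1\otimes w$ and $a_2\otimes w$. ∎

*Proof (Proposition 11).* For $\theta'$ near $\theta$, write the terms as
$$(\bar x_i+\xi_i)\otimes(\bar y_i+\eta_i)\otimes w_i',\qquad\bar x_i\in X_i,\ \ \xi_i\in X_i^\perp,\ \ \bar y_i\in Y_i,\ \ \eta_i\in Y_i^\perp .$$
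Let $\zeta=(\xi,\eta)$. Let $\Lambda'$ be defined like $\Lambda$, with $\bar x_i,\bar y_i,w_i'$ in place of $x_i,y_i,w_i$. Both $T'$ and the tensors $\bar x_i\otimes\bar y_i\otimes w_i'$ lie in $\mathcal W$. Hence
$$\Pi\bigl(F(\theta')-T'\bigr)=\Lambda'(\zeta)+\Pi\sum_i\xi_i\otimes\eta_i\otimes w_i'=\Lambda'(\zeta)+O(\|\zeta\|^2).$$
As $\theta'\to\theta$, we have $\Lambda'\to\Lambda$ and $\zeta\to0$. Since $\Lambda$ is injective, there is $c>0$ such that near $\theta$,
$$\|F(\theta')-T'\|\ge c\,\|\zeta\| .$$

On the other hand, $X_i$ and $Y_i$ are orthogonal to $e$, so
$$\langle F(\theta'),e^{\otimes k}\rangle=\sum_i\langle\xi_i,e\rangle\,\langle\eta_i,e\rangle\,\langle w_i',e^{\otimes(k-2)}\rangle .$$
The last factor in each summand tends to zero, because $k\ge3$ and the factors of $w_i$ are orthogonal to $e$. Equation (1) now gives
$$\mathcal L_T(\theta')\ge\lambda^2+\bigl(c^2-o(1)\bigr)\|\zeta\|^2\ge\lambda^2=\mathcal L_T(\theta)$$
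for all $\theta'$ close enough to $\theta$. ∎

### B. A Long Rigid Decomposition of a Tensor of Low Rank

*Proof (Lemma 12).* Let $V=(\mathbb Z/2)^{\log_2q}$ and
$$G=\{g\in V^k:g_1+\cdots+g_k=0\}.$$
Any $k-1$ coordinates of $g\in G$ can be chosen freely and determine the remaining one. Fix an injective function $\tau:V\to(0,\infty)$ and put $v(x)=(1,\tau(x))\in\mathbb R^2$. Then $v(x),v(x')$ is a basis of $\mathbb R^2$ whenever $x\ne x'$.

Identify $E=\mathbb R^V\otimes\mathbb R^2$ with a subspace of $\mathbb R^n$, and write $\mathbf 1_x\in\mathbb R^V$ for the indicator of $x$. For $g\in G$ define
$$a_g^j=\mathbf 1_{g_j}\otimes v(g_{j+1}),\qquad t_g=a_g^1\otimes\cdots\otimes a_g^k .$$
Order $V$ arbitrarily, and order $G$ lexicographically by the first $k-1$ coordinates. We take the tensors $t_g$ for $g$ in the set $G_m$ of the first $m$ elements.

**(i) The rank of the sum.** Expanding $m$ in base $q$ shows that $G_m$ is a disjoint union of at most $k-1$ sets of the form $G\cap(S_1\times\cdots\times S_k)$. It suffices to show that the sum of the $t_g$ over one such set has rank at most $2^kq$.

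The $q$ characters $\chi$ of $V$ take values $\pm1$, and the indicator of $G$ equals $q^{-1}\sum_\chi\chi(g_1)\cdots\chi(g_k)$. Write $v(x)=f_0+\tau(x)f_1$ in the standard basis $f_0,f_1$ of $\mathbb R^2$. Expanding both expressions, the sum becomes
$$\frac1q\sum_\chi\ \sum_{u\in\{0,1\}^k}\ \bigotimes_{j=1}^k\Bigl(\sum_{x\in S_j}\chi(x)\,\tau(x)^{u_{j-1}}\,\mathbf 1_x\otimes f_{u_j}\Bigr).$$
This has $2^kq$ terms of rank at most one.

**(ii) The tangent spaces.** It suffices to treat the full family $G$. Suppose that
$$\sum_{g\in G}\ \sum_{j=1}^ka_g^1\otimes\cdots\otimes\delta_g^j\otimes\cdots\otimes a_g^k=0 . \tag{3}$$
We must show that the inner sum vanishes for every $g$.

Project (3) onto $E^\perp$ in mode $j$. Only the summands with that index $j$ survive. Their cofactors $\bigotimes_{l\ne j}a_g^l$ are nonzero and pairwise orthogonal, because the coordinates $g_l$ with $l\ne j$ determine $g$. Hence every $\delta_g^j$ lies in $E$, and we can write
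$$\delta_g^j=\sum_{x\in V}\mathbf 1_x\otimes d_g^j(x),\qquad d_g^j(x)\in\mathbb R^2 .$$

The space $E^{\otimes k}$ is the orthogonal sum of the blocks $\bigotimes_j(\mathbf 1_{h_j}\otimes\mathbb R^2)$ with $h\in V^k$. We identify each block with $(\mathbb R^2)^{\otimes k}$. Fix $h\notin G$ and put $\sigma=h_1+\cdots+h_k\ne0$. In mode $l$, use the basis
$$p_l=v(h_{l+1}),\qquad p_l'=v(h_{l+1}+\sigma).$$
For a set $A$ of modes, let $p_A$ be the product with $p_l'$ in the modes $l\in A$ and $p_l$ in the others. The tensors $p_A$ form a basis of the block.

For each $j$, exactly one $g\in G$ agrees with $h$ outside mode $j$, and only this $g$ contributes to block $h$ through $\delta_g^j$. It satisfies $g_j=h_j+\sigma$. Its contribution has the factor $p'_{j-1}$ in mode $j-1$, the factor
$$d_g^j(h_j)=\alpha_jp_j+\beta_jp_j'$$
in mode $j$, and the factor $p_l$ in every other mode $l$. In block $h$, equation (3) therefore reads
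$$\sum_{j=1}^k\bigl(\alpha_j\,p_{\{j-1\}}+\beta_j\,p_{\{j-1,j\}}\bigr)=0 .$$
Since $k\ge3$, the $2k$ sets $\{j-1\}$ and $\{j-1,j\}$ are distinct. Hence all $\alpha_j$ and $\beta_j$ vanish.

Every triple $(g,j,x)$ with $x\ne g_j$ arises in this way, with $h$ obtained from $g$ by replacing $g_j$ with $x$. Thus $d_g^j(x)=0$ whenever $x\ne g_j$. It follows that the inner sum of (3) for a given $g$ lies entirely in block $g$. Different blocks are orthogonal, so every inner sum vanishes. ∎
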